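# Irrelevant covariates and marginal likelihood in empirical Bayes conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite Gaussian mixtures with normalized kernel weights are a standard prior for conditional densities. With Dirichlet weights and a single bandwidth, they have been claimed to discard irrelevant covariates automatically. We show that this depends on the law of the small weights. Suppose that the true density has regularity $s$ and depends on $d^0$ coordinates, response included, and that $r$ further covariates are irrelevant. Up to logarithms, the posterior cannot in general contract faster than $n^{-s/(2s+D)}$. Here $D=\max\{d^0,2(d^0+r)/(r+2)\}$ for Dirichlet weights, $D=d^0+\min\{r,2\}$ for Pitman–Yor weights and, when $2s\le d^0+r$, $D=d^0+r$ for normalized generalized gamma weights. For Dirichlet weights we prove that this rate is attained, also when the hyper-parameters maximize the marginal likelihood, with one exception. If the true density belongs to the family of base densities, maximizing the marginal likelihood sends the posterior to the largest possible $L^1$-distance from the truth. With three or more covariates, this can happen even for fixed hyper-parameters.

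## 1. Introduction

A conditional density describes how the whole law of a response changes with a vector of covariates. Its regularity is seldom known, and neither is the set of covariates that matter. A Bayesian procedure should therefore adapt to both, and should continue to do so when its hyper-parameters are chosen from the data.

A popular construction multiplies the weights of a mixture by kernels in the covariates and renormalizes (Foti and Williamson, 2012; Antoniano-Villalobos et al., 2014). For *finite* mixtures of this kind, Norets and Pati (2017) obtain adaptive rates. They also show that irrelevant covariates do not affect the rate when each coordinate has its own bandwidth. Other results rely on explicit variable selection (Shen and Ghosal, 2016; Yang and Pati, 2017), on finitely many experts (Bariletto et al., 2026), or on series expansions (Norets and Stenborg Petterson, 2026).

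Our starting point is Scricciolo (2015), who considers the *infinite* mixture with Dirichlet weights, one bandwidth and estimated hyper-parameters. Theorem 2.1 there asserts adaptation to regularity, and Theorem 2.2 asserts that irrelevant covariates leave the rate unchanged. The paper ends by questioning whether the scale of the bandwidth prior may be chosen by maximum marginal likelihood. General tools for data-dependent priors are in Petrone et al. (2014), Donnet et al. (2018) and Rousseau and Szabó (2017).

Passing from finitely to infinitely many atoms changes the problem. After renormalization, an atom of tiny weight dominates the mixture wherever no larger atom is nearby. We determine the consequences.

1. Irrelevant covariates have a polynomial price, which differs among the three standard families of weights. Dirichlet weights pay it only for a scalar response independent of all covariates. Pitman–Yor weights lose at least $\min\{r,2\}$ dimensions, however small the discount. Normalized generalized gamma weights achieve no dimension reduction when $2s\le d^0+r$.
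2. For Dirichlet weights, maximum marginal likelihood obeys a dichotomy. It is inconsistent at every member of the base family, and it attains the rate stated in the abstract at every other density in our regularity classes.
3. Inconsistency at the base density also occurs with fixed hyper-parameters and an inverse-gamma bandwidth prior.

In particular, neither of the two theorems of Scricciolo (2015) holds as stated, and Theorem 2.1 below is a corrected version. The mechanism behind the inconsistency is that of Barron's counterexample (Barron et al., 1999), which Bariletto and Walker (2025) regard as an artifact of a contrived prior. Here it arises within standard families of mixture priors. It differs from the example of Linero (2026), which concerns discrete random measures.

Section 1.1 fixes notation. Section 2 contains the results and their proofs, and Section 3 discusses their scope. Four auxiliary lemmas are proved in the Appendix.

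### 1.1 Notation

Let $\mathcal X=[0,1]^{d_x}$, let the response lie in $\mathbb R^{d_y}$, and put $d=d_x+d_y$, with $d_x,d_y\ge1$. We write $x=(u,z)$, where $u\in[0,1]^k$ is relevant and $z\in[0,1]^r$ is irrelevant. Thus $k+r=d_x$, and we set $d^0=k+d_y$.

The $N(0,\sigma^2I)$ density is $\phi_\sigma$, with $\phi=\phi_1$, and $\kappa_\sigma(x)=e^{-|x|^2/(2\sigma^2)}$. The design density is $q$, the law with density $f(y|x)q(x)$ is $P_f$, and $P_0=P_{f_0}$. The empirical measure is $\mathbb P_n$. The loss is
$$\|f-f_0\|_1=\iint|f(y|x)-f_0(y|x)|\,q(x)\,dy\,dx\le2 .$$

Throughout, $L=\log n$, $\mathcal W=[-L,L]^{d_y}$, and $n$ is large. Constants $c,C>0$ may change from line to line and depend on neither $n$ nor $\sigma$. The *cubes of side $1/m$* are those of the regular partition of $\mathcal X$.

## 2. Main Results

The data $\mathcal D_n=(X_i,Y_i)_{i\le n}$ are i.i.d. from $P_0$.

*Prior law specification.* The model is
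$$f(y|x)=\sum_j w_j(x)\phi_\sigma(y-\theta_j),\qquad w_j(x)=\frac{J_j\kappa_\sigma(x-\mu_j)}{Z(x)},\qquad Z(x)=\sum_jJ_j\kappa_\sigma(x-\mu_j).\tag{2.1}$$
The following ingredients are independent: the bandwidth $\sigma\sim\mathrm{IG}(\alpha,\beta)$, with density $\pi_\beta$; the locations $\mu_j$, i.i.d. from a law $\nu$ on $\mathcal X$; the $\theta_j$, i.i.d. with density $g_{\lambda,\tau}=\tau^{-d_y}g((\cdot-\lambda)/\tau)$; and the weights. Given $\xi$, the weights $J_j$ form a Poisson process with intensity $aJ^{-1-\delta}e^{-\xi J}dJ$. We consider three cases.

- **DP**, the Dirichlet process: $\delta=0$, $\xi=1$, $a=c_0$. This is the prior of Scricciolo (2015).
- **PY**, the Pitman–Yor process with discount $\delta\in(0,1)$ and strength $c_0>0$: $a=\delta/\Gamma(1-\delta)$ and $\xi^\delta\sim\mathrm{Gamma}(c_0/\delta,1)$. The normalized weights then have the Poisson–Dirichlet$(\delta,c_0)$ law (Pitman and Yor, 1997, Proposition 21).
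- **NGG**, the normalized generalized gamma process (Lijoi et al., 2007): $\delta\in(0,1)$, $\xi=1$, $a>0$.

The hyper-parameter is $\gamma=(\beta,\lambda,\tau)$, with $(\lambda,\tau)$ in a compact set $\Lambda\subset\mathbb R^{d_y}\times(0,\infty)$. Denote the prior by $\Pi_\gamma$ and put
$$R_n(f)=\prod_{i\le n}\frac{f(Y_i|X_i)}{f_0(Y_i|X_i)},\qquad I_\gamma(E)=\int_ER_n\,d\Pi_\gamma,\qquad \Pi_\gamma(E|\mathcal D_n)=\frac{I_\gamma(E)}{I_\gamma},$$
where $I_\gamma$ is the integral over the whole space.

An estimator $\hat\gamma_n$ is *bounded* if, with probability tending to one, it lies in a fixed compact subset of $(0,\infty)\times\Lambda$. Constants are included. It is a *maximum marginal likelihood estimator* (MMLE) if it lies in $\Gamma_n=[e^{-n},e^n]\times\Lambda$ and $I_{\hat\gamma_n}\ge\frac12\sup_{\Gamma_n}I_\gamma$.

*Assumptions on the design and on the prior law.*

(i) The design density $q$ and the density of $\nu$ are bounded away from zero and infinity on $\mathcal X$.

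(ii) The density $g$ is Hölder continuous of some order, and $e^{-C(1+|y|)^C}\le g(y)\le C(1+|y|)^{-d_y-1}$.

*Regularity classes.* Let $\mathcal H(s,k)$ consist of the conditional densities $f_0(y|x)=\phi(y)v(u,y)$, where $v$ has finite $s$-Hölder norm on $\mathbb R^{d^0}$ and $\inf v>0$. The minimax rate over balls of this class is the usual $n^{-s/(2s+d^0)}$. Define
$$D=\begin{cases}\max\{d^0,\ 2d/(r+2)\}&\text{for DP},\\ d^0+\min\{r,2\}&\text{for PY},\\ d&\text{for NGG},\end{cases}\tag{2.2}$$
and let $h_n=n^{-1/(2s+D)}$, $\epsilon_n=h_n^s$ and $H_n=n\epsilon_n^2=h_n^{-D}$.

The proofs bound the numerator and the denominator of the posterior separately, as in Ghosal et al. (2000) and, for lower bounds, Castillo (2008). For the denominator, Lemma D gives, under its hypotheses and for both kinds of estimators,
$$P_0^n\big(I_{\hat\gamma_n}\ge\tfrac12e^{-H_nL^{C_0}}\big)\to1.\tag{2.3}$$

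For the numerator, call an event *$N$-simple* if it is determined by $\sigma,\xi,(J_j,\mu_j)_j$ and by at most $N$ of the $\theta_j$, whose indices are functions of the former variables. Lemma B constructs a set $\mathcal G_N$ of at most $N^C$ base densities $\bar g$, and corresponding measures $\Pi_{\bar g}$ of mass at most $Cn$. For $N\ge n$, every $N$-simple $E$ and every event $\mathcal T$ of the sample space,
$$E_0\Big[1_{\mathcal T}\sup_{\gamma\in\Gamma_n} I_\gamma(E)\Big]\le e^2\sum_{\bar g\in\mathcal G_N}\int_EP_f^n(\mathcal T)\,d\Pi_{\bar g}.\tag{2.4}$$

### 2.1 Empirical Bayes posterior concentration under Dirichlet weights

**Theorem 2.1.** *Consider the DP prior, and let $\hat\gamma_n$ be bounded or an MMLE. Let $f_0\in\mathcal H(s,k)$ differ from every $g_{\lambda,\tau}$, $(\lambda,\tau)\in\Lambda$. Then, for some $t>0$,*
$$E_0\,\Pi_{\hat\gamma_n}\big(\|f-f_0\|_1>\epsilon_nL^t\,\big|\,\mathcal D_n\big)\to0.$$
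*If $d_x\le2$ and $\hat\gamma_n$ is bounded, the base densities need not be excluded.*

The sieve used in Scricciolo (2015) consists of finite mixtures and so has prior probability zero. The first lemma shows that the number of atoms that matter at bandwidth $\sigma$ is controlled by
$$K(\sigma)=\sigma^{-2d_x/(d_x+2)}.$$
For $d_x\ge3$ this exceeds $1/\sigma$, so the inverse-gamma tail cannot pay for the entropy. The second lemma deals with small bandwidths in another way: it shows that they force $f$ to be weakly close to the base density.

In both proofs we write $T_j=-\log J_j$. These points form a Poisson process on $\mathbb R$ with intensity $c_0\exp(-e^{-t})\,dt$.

**Lemma 2.1.** *For DP, let $K=m^{d_x}$ with $m$ an integer. Outside an event of probability at most $Ce^{-K}$, there is a set $\mathcal J$ of at most $CK$ indices such that $\sum_{j\notin\mathcal J}w_j(x)\le e^{-K}$ for all $x$ and all $\sigma$ with $K(\sigma)\le K$. The event and $\mathcal J$ depend only on $(J_j,\mu_j)_j$.*

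*Proof.* The condition $K(\sigma)\le K$ reads $(m\sigma)^{-2}\le K$. The cubes of side $1/m$ have diameter $\Delta=\sqrt{d_x}/m$. Call two cubes neighbours if their distance is at most $\Delta$. Let $t_Q$ be the smallest non-negative $T_j$ with $\mu_j\in Q$, and let $t_Q^*$ be the maximum of $t_{Q'}$ over the neighbours $Q'$ of $Q$.

Let $\mu_j\in Q$ and $x\in\mathcal X$. Move from $\mu_j$ towards $x$ by $\min\{\Delta,|x-\mu_j|\}$. The cube reached is a neighbour of $Q$, and all its points $\mu'$ satisfy $|x-\mu'|^2\le|x-\mu_j|^2+\Delta^2$. Comparison with the first atom of that cube gives
$$w_j(x)\le\exp(-T_j+t_Q^*+d_xK/2).$$
Put $j$ in $\mathcal J$ if $T_j\le t_Q^*+(d_x+3)K$. This threshold is a stopping time of the marked Poisson process. Hence the sum of the displayed bounds over $j\notin\mathcal J$ has mean at most $c_0e^{-3K}$, and Markov's inequality applies.

It remains to count $\mathcal J$. We have $\Pr(t_Q^*>tK)\le Ce^{-ct}$. The number of atoms in $Q$ with $T_j\le(t+d_x+3)K$ is Poisson with mean at most $C(t+1)$. So the number $n_Q$ of members of $\mathcal J$ in $Q$ has an exponential tail, uniformly in $Q$ and $m$. It depends only on the atoms in the neighbours of $Q$. The cubes therefore split into boundedly many classes within which the $n_Q$ are independent. Chernoff's bound in each class gives $\Pr(\sum_Qn_Q>CK)\le Ce^{-K}$. ∎

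**Lemma 2.2.** *For DP, let the $\theta_j$ be i.i.d. with any density $\bar g$. For each $\eta>0$ there is $c>0$, free of $\bar g$, such that, for all small $\sigma$ and all measurable $A$,*
$$\Pr\big(P_f(A)>P_{\bar g*\phi_\sigma}(A)+\eta\ \big|\ \sigma\big)\le e^{-cK(\sigma)}.$$

*Proof.* Take $m=\lceil K(\sigma)^{1/d_x}\rceil$ and $K=m^{d_x}$, so that $K\asymp K(\sigma)\asymp(m\sigma)^{-2}$. Let $t$ be a large constant. By Lemma A(c) and Markov's inequality, two things hold outside probability $e^{-cK}$. The cubes containing an atom with $0\le T_j\le tK$ have design mass at least $1-\eta/4$, and $\sum_jJ_j\le e^K$.

For $x$ in these cubes, $Z(x)\ge e^{-CK}$. Hence, for a large constant $t'$, the atoms with $|x-\mu_j|>t'/m$ have $\sum w_j(x)\le\eta/4$. It follows that $P_f(A)\le\sum_jV_j+\eta/2$, where
$$V_j=\iint_A1\{|x-\mu_j|\le t'/m\}\,w_j(x)\phi_\sigma(y-\theta_j)q(x)\,dy\,dx.$$
Given $(J_j,\mu_j)_j$, the $V_j$ are independent and their means sum to at most $P_{\bar g*\phi_\sigma}(A)$. Their ranges have lengths at most $C/K$, with sum at most one. Hoeffding's inequality concludes the proof. ∎

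*Proof of Theorem 2.1.* Choose $K=m^{d_x}\asymp H_nL^{C_0+1}$ and $\epsilon=L\sqrt{K/n}$. By (2.3), it suffices to show that $\sup_\gamma I_\gamma(\|f-f_0\|_1>2\epsilon)=O_P(e^{-cK})$.

Let $f_{\mathcal J}$ be the mixture (2.1) formed from the atoms in $\mathcal J$. The event in question is covered by three $n$-simple events:

- the exceptional event $E_1$ of Lemma 2.1;
- $E_2=\{K(\sigma)>K\}$;
- $E_3=\{\|f_{\mathcal J}-f_0\|_1>\epsilon\}\setminus(E_1\cup E_2)$.

We apply (2.4) to each. For the first, $\Pi_{\bar g}(E_1)\le Cne^{-K}$ is enough.

Consider $E_2$. By compactness of $\Lambda$, there is $\eta>0$ such that the sets $A_{\bar g}=\{f_0>\bar g\}$ satisfy $P_0(A_{\bar g})\ge P_{\bar g}(A_{\bar g})+4\eta$ for all $\bar g\in\mathcal G_n$. Let $\mathcal T$ be the event that $\mathbb P_n(A_{\bar g})\ge P_0(A_{\bar g})-\eta$ for all $\bar g$. Then $P_0^n(\mathcal T)\to1$. On $E_2$ we have $\|\bar g*\phi_\sigma-\bar g\|_1=o(1)$ uniformly. By Lemma 2.2, outside a set of $\Pi_{\bar g}$-mass $Cne^{-cK}$, we get $P_f(A_{\bar g})\le P_{\bar g}(A_{\bar g})+2\eta$, and so $P_f^n(\mathcal T)\le e^{-2n\eta^2}$.

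If $d_x\le2$, then $E_2\subset\{\sigma<1/K\}$. When $\beta$ stays in a fixed compact set, this event has mass at most $Ce^{-cK}$ by Lemma B, and no separation from the base densities is needed.

On $E_3$ we have $\sigma\ge n^{-2}$. Lemma C provides a $1/n$-net $\{f_l\}$ for the possible $f_{\mathcal J}$, of log-cardinality at most $CKL$. Put $A_l=\{f_0>f_l\}\cap(\mathcal X\times\mathcal W)$, and now let $\mathcal T$ be the event that $\mathbb P_n(A_l)\ge P_0(A_l)-\epsilon/8$ for all $l$. Hoeffding's inequality gives $P_0^n(\mathcal T^c)\le e^{CKL-KL^2/32}\to0$. If $f_l$ is the net point for $f_{\mathcal J}$, then
$$P_0(A_l)-P_f(A_l)\ge\tfrac12\|f_{\mathcal J}-f_0\|_1-O(L^{d_y}/n)\ge\epsilon/4.$$
Thus $P_f^n(\mathcal T)\le e^{-KL^2/32}$ on $E_3$. ∎

### 2.2 The price of irrelevant covariates

When $D=d^0$, the rate $\epsilon_n$ is minimax. We now show that it cannot be improved when $D>d^0$ either. Let $\chi\not\equiv0$ be smooth, even and compactly supported, with $0\le\chi\le\phi/2$, and set
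$$f_*(y)=\phi(y)+\chi(y)\sum_{l\ge1}l^{-2}2^{-ls}\sin(2^ly_1).\tag{2.5}$$
This is a density, and it belongs to $\mathcal H(s,k)$ for every $k$.

**Theorem 2.2.** *Consider any of the three priors. Suppose that $D>d^0$ and, for NGG, that $s\le d/2$. There are $f_0\in\mathcal H(s,k)$ and $t>0$ such that, whether $\hat\gamma_n$ is bounded or an MMLE,*
$$E_0\,\Pi_{\hat\gamma_n}\big(\|f-f_0\|_1\le\epsilon_nL^{-t}\,\big|\,\mathcal D_n\big)\to0.$$
*Except for PY with $k\ge1$, one can take $f_0=f_*$.*

For DP, $D>d^0$ exactly when $k=0$ and $d_y=1$, and then $D=2-2/(d_x+2)$. A single irrelevant covariate therefore changes the rate from $n^{-s/(2s+1)}$ to $n^{-s/(2s+4/3)}$. The density $f_*$ meets assumptions (iii) and (iv) of Scricciolo (2015), with Hölder envelope $C\phi(y)e^{c|y|^2}$ for small $c$. Theorem 2.2 of that paper thus fails for a Gaussian base density and constant hyper-parameters.

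The exponents have a simple interpretation. Split the irrelevant coordinates into $m^r$ cells, $1\le m\le1/h$, each with its own $h^{-d^0}$ atoms. Across a cell the logarithm of the kernel drops by about $(mh)^{-2}$, so all remaining log-weights must be lower by that amount. DP pays for this gap once, for a total cost of $m^rh^{-d^0}+(mh)^{-2}$. PY pays once per atom, for a total of $m^rh^{-d^0}(mh)^{-2}$. NGG cannot afford the gap and must take $m=1/h$. Minimizing over $m$ gives (2.2).

To show that no other configuration is cheaper, we measure how far the weights are spread out by
$$S=\int_{\mathcal X}\sum_j\min\{w_j(x),\sigma^{d_y}\}\,dx .$$
This quantity does not involve the $\theta_j$. Let $D_0$ be the value of (2.2) for $k=0$ and $r=d_x$.

**Lemma 2.3.** *(a) If $f_0$ is bounded, then for each $\eta>0$ there is $\eta'>0$ such that $\|f-f_0\|_1\le2-\eta$ implies $S>\eta'$.*

*(b) For each $\eta'>0$ and all small $\sigma$, with $\ell=\log(1/\sigma)$,*
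$$\Pr(S>\eta'\mid\sigma)\le\exp(-\sigma^{-D_0}/\ell^{\,d_x+2}).$$

*Proof.* (a) Split each kernel at distance $R\sigma$ from its centre. This gives
$$\frac\eta2\le\iint(f\wedge f_0)\,q\le CR^{d_y}S+\int_{|y|>R}\phi .$$
Now take $R$ large.

(b) Suppose that $Z(x)\ge Z_0$ outside a set of volume $\eta'/2$. Then $S\le\eta'/2+\sum_j\Psi(J_j)$, where
$$\Psi(J)=\int_{\mathbb R^{d_x}}\min\Big\{\sigma^{d_y},\frac{J\kappa_\sigma}{Z_0}\Big\}\wedge\sigma^{d_y}\le C\min\Big\{\sigma^{d_y},\ \frac{\sigma^{d_x}J}{Z_0},\ \sigma^d\Big(1+\log_+\frac{J}{Z_0\sigma^{d_y}}\Big)^{d_x/2}\Big\}.$$
We find $Z_0$ for which this holds with $\sum_j\Psi(J_j)=o(1)$, outside an event of the stated probability.

*DP.* Put $t=\sigma^{-D_0}/\ell$ and $m=\lceil1/(\sigma\sqrt t)\rceil$. The number of atoms with $J\in[e^{-t},1]$ in a cube of side $1/m$ has mean at least $ct/m^{d_x}$. This tends to infinity because $D_0\ge2d/(d_x+2)$. By Lemma A(c), we can take $Z_0=e^{-(d_x+1)t}$ outside probability $e^{-ct}$.

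Apply Lemma A(a) with $b=Z_0e^{-t}$. Outside probability $Ce^{-t}$, at most $Ct$ weights exceed $b$, the others sum to at most $Ctb$, and none exceeds $e^t$. Therefore
$$\sum_j\Psi(J_j)\le Ct\sigma^{d_y}\min\{1,(\sigma^2t)^{d_x/2}\}+Cte^{-t}\le C/\ell,$$
since $D_0$ equals either $d_y$ or $2d/(d_x+2)$.

*PY and NGG.* Put $K=\sigma^{-d}/\ell^{\,d_x+1}$ and $J_*=K^{-1/\delta}$. Outside probability $Ce^{-K/2}$ we have $\xi J_*\le1$. Then the number of atoms with $J\in[J_*,2J_*]$ in a cube of side $1/\lceil1/\sigma\rceil$ has mean at least $cK\sigma^{d_x}\to\infty$. By Lemma A(c), we can take $Z_0=cK\sigma^{d_x}J_*$ outside probability $e^{-cK}$.

Apply Lemma A(a) with $b=J_*/\ell$. Outside probability $e^{-K}$, the weights below $b$ contribute $O(\ell^{\delta-1})$ to $\sum_j\Psi(J_j)$. Those in $(b,\sigma^{-d}]$ contribute at most $CK\ell^\delta\sigma^d\ell^{\,d_x/2}=o(1)$.

For NGG there is no larger weight, outside probability $Ce^{-\sigma^{-d}}$. For PY, a larger weight satisfies
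$$\Psi(J)\le C\sigma^{d_y}\min\{1,(\sigma^2\log J)^{d_x/2}\}\le C\sigma^{D_0}\log J.$$
By Lemma A(b), $\sum_{J_j>1}\log J_j\le\sigma^{-D_0}/\ell$ outside probability $Ce^{-c\sigma^{-D_0}/\ell}$. ∎

*Proof of Theorem 2.2.* Let $h=2^{-l}\asymp h_nL^{-t'}$, $\zeta=h^s/L^3$ and $B=\{\|f-f_0\|_1\le\zeta\}$. We find an $N$-simple event $E\supset B$, with $N$ a power of $n$, such that
$$\Pi_{\bar g}(E)\le\exp(-h^{-D}/L^{C_1})\quad\text{for all }\bar g\in\mathcal G_N,\tag{2.6}$$
where $C_1$ does not depend on $t'$. The theorem then follows from (2.3) and (2.4) on taking $Dt'>C_0+C_1$.

The Fourier transform of $\chi$ decays faster than any power. Hence, for large $l$ and every mixture $f$ of the form (2.1),
$$\int\sin(y_1/h)f_*(y)\,dy\ge cl^{-2}h^s,\qquad\Big|\int e^{iy_1/h}f(y|x)\,dy\Big|\le e^{-\sigma^2/(2h^2)}.\tag{2.7}$$
Our $f_0(\cdot|x)$ will equal $f_*$ on a fixed set of $x$ of positive volume. So, on $B$, we have $\sigma\le hL$, and also $S>\eta'$ by Lemma 2.3(a).

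If $k=0$, take $f_0=f_*$ and $E=\{\sigma\le hL,\ S>\eta'\}$. Lemma 2.3(b) gives (2.6). This covers DP. It also covers NGG, for which $D$ does not depend on $k$. There remains PY with $k,r\ge1$, which we treat in three steps.

*Step 1: the true density.* Let $\psi\not\equiv0$ be a small smooth function supported in $(0,1)^{d^0}$, with $\int\psi(u,y)\,dy=0$. Put $Q_0=[1/4,1/2]^{d^0}$ and
$$f_0(y|x)=f_*(y)+\sum_{p\ge2}p^{-2}2^{-ps}\sum_ie_{p,i}\,\psi\big(2^p(u,y)-i\big),\qquad e_{p,i}=\pm1,$$
where $i$ indexes the dyadic cubes of side $2^{-p}$ in $Q_0$. For all signs, $f_0$ lies in $\mathcal H(s,k)$ and satisfies the hypotheses of Lemma D. There are $M=(4h)^{-d^0}$ signs at level $p=l$.

*Step 2: localization.* Since $D_0\ge2$, the event $\{\sigma<1/n,\ S>\eta'\}$ has mass at most $e^{-n}$. We include it in $E$ and assume from now on that $\sigma\in[1/n,hL]$. By Lemma A, there are integers $A_1<A_2$ such that the following hold outside an event of probability $\exp(-h^{-D}/L^8)$, which we also include in $E$:

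1. $\xi\le n^{A_1}$, and every cube of side $1/n$ contains an atom with $J\ge n^{-A_1}$;
2. at most $n^{A_2}$ weights exceed $n^{-A_2}$, and the others sum to at most $n^{-A_1-2}$;
3. $\sum_{J_j>1}(1+\log J_j)\le h^{-D}/L^7$.

Indeed, if $\delta A_1\ge d_x+2$ and $\xi\le n^{A_1}$, the count in each cube has mean at least $cn^2$. Property 2 is Lemma A(a) with $b=n^{-A_2}$, and property 3 is Lemma A(b).

Call an atom *light* if $n^{-A_2}<J\le1$ and *heavy* if $J>1$. Divide $[0,1]^r$ into $P\asymp(hL^2)^{-r}$ equal cubic cells. An atom *reaches* a cell if the $z$-part of $\mu_j$ is within distance
$$\rho_j=hL\big(L+\sqrt{2\log_+J_j}\big)$$
of it. For $z$ in a cell, an atom that does not reach the cell contributes at most $e^{-L^2/2}$ to $Z(x)$, whereas $Z(x)\ge cn^{-A_1}$. Keeping only the light and heavy atoms that reach the cell therefore changes $f(\cdot|x)$ by $O(n^{-2})$ in $L^1$.

A heavy atom reaches a fraction of the cells that is at most
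$$C\min\{1,\rho_j\}^r\le Ch^{\min\{r,2\}}L^4(1+\log J_j).$$
By property 3, at least three quarters of the cells are reached by at most $M/L^2$ heavy atoms. On $B$, at least three quarters of the cells contain a $z$ with $\int_{Q_0}|f-f_0|\,du\,dy\le C\zeta$.

Call a cell *successful* if there exist a point $z$ in it, a bandwidth in $[1/n,1]$, and at most $M/L^2$ arbitrary atoms with $0\le\log J\le n$, with the following property. Together with the light atoms reaching the cell, they form a mixture $f'$ such that
$$\int_{Q_0}|f'(y|u,z)-f_0(y|u)|\,du\,dy<2C\zeta .$$
We have shown that, on the remaining part of $B$, at least half of the cells are successful. Adding this last event to $E$ gives an $n^{A_2}$-simple event containing $B$. Success of a cell depends only on the light atoms that reach it.

*Step 3: choice of the signs.* Fix a cell, its light atoms, and the signs at all levels other than $l$. By Lemma C, the candidates $f'(\cdot|\cdot,z)$ have a $1/n$-net of log-cardinality $O(M/L)$. Changing one sign at level $l$ moves $f_0$ by $cl^{-2}h^{s+d^0}$ in $L^1(Q_0)$, and these changes have disjoint supports. Two sign vectors served by the same net point thus differ in $O(M/L)$ places. So only $2^{o(M)}\le2^{M/2}$ sign vectors make the cell successful.

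Now draw all the signs independently and uniformly. For given cell, $\xi$ and $\bar g$, Fubini's theorem and Markov's inequality show that
$$\Pr(\text{the cell is successful}\mid\xi)\le2^{-M/4}\tag{2.8}$$
except on a set of signs of probability $2^{-M/4}$. There are polynomially many cells, integers $\xi\in[0,n^{A_1}]$ and densities $\bar g\in\mathcal G_{n^{A_2}}$, while $M\ge n^c$. By the Borel–Cantelli lemma, some fixed sequence of signs satisfies (2.8) for all of them and all large $n$. This defines $f_0$.

For non-integer $\xi$, the law of the light atoms has density at most $\exp(a\int_0^1J^{-\delta}dJ)$ with respect to their law at $\lfloor\xi\rfloor$. So (2.8) persists up to a constant factor.

Any $P/2$ cells include $cP$ cells no two of which can be reached by the same light atom. Given $\xi$, their successes are independent. The probability that half of the cells are successful is therefore at most
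$$2^P(C2^{-M/4})^{cP}\le\exp(-ch^{-d}/L^{2r}).$$
Since $d\ge D$, this proves (2.6). ∎

**Remark 2.1.** For DP with $d^0=1$ and $f_0=f_*$ outside the base family, the posterior mean suffers the same loss. The proofs of the two theorems give posterior mass $O_P(e^{-n^c})$ to $\{\|f-f_0\|_1>1\}$ and to $\{\sigma\le hL,\ S>\eta'\}$, and hence to $\{\sigma\le hL\}$. By (2.7), the posterior mean is then at distance at least $\zeta$ from $f_*$, with probability tending to one.

### 2.3 Inconsistency at the base density

The case excluded from Theorem 2.1 is that of a response independent of the covariates, with a prior centred exactly at its law. The exclusion is necessary.

**Theorem 2.3.** *Let $f_0(y|x)=g_{\lambda,\tau}(y)$ for some $(\lambda,\tau)\in\Lambda$. Then*
$$E_0\,\Pi_{\hat\gamma_n}\big(\|f-f_0\|_1\le2-\eta\,\big|\,\mathcal D_n\big)\to0\qquad\text{for every }\eta>0$$
*in each of the following cases.*

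*(a) The prior is DP and $\hat\gamma_n$ is an MMLE. The dimensions and $g$ are arbitrary.*

*(b) The prior is DP, $\hat\gamma_n\equiv(\beta,0,1)$, $d_y=1$, $d_x\ge3$, and $f_0=g=f_*$ with $s<\dfrac{(d_x+1)(d_x-2)}{2(d_x+2)^2}$.*

*(c) The prior is PY or NGG, $\hat\gamma_n\equiv(\beta,0,1)$, $d_y=1$, $d_x\ge5$, and $f_0=g$ is the Laplace density.*

Part (a) and Theorem 2.1 together settle the question about maximum marginal likelihood on our classes. In (b), $g$ is Gaussian outside a compact set, so all the assumptions of Theorem 2.1 of Scricciolo (2015) hold, and that theorem fails. The threshold $d_x\ge3$ is sharp, by the last assertion of our Theorem 2.1.

At a very small bandwidth each observation can be given an atom of its own. The responses are then marginally i.i.d. from a density close to $g_{\lambda,\tau}$, although each $f(\cdot|x)$ consists of narrow spikes. To quantify this, let $p_n(\sigma)$ be the prior probability, given $\sigma$ and the design, that labels drawn independently with probabilities $(w_j(X_i))_j$, $i\le n$, are all distinct.

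**Lemma 2.4.** *Let $\sigma_n\le n^{-2/d_x}/L^2$. Then $\sup_{\sigma\le\sigma_n}\log(1/p_n(\sigma))$ is $O_P(1+n^2/K(\sigma_n))$ for DP, and $O_P(1)$ for PY and NGG.*

*Proof.* For PY, condition on $\xi\in[1,2]$, which has positive probability. Let $\rho_i$ be half the distance from $X_i$ to the nearest other design point. Then $\Pr(\rho_i\le t)\le Cnt^{d_x}$, so $\min_i\rho_i\ge n^{-2/d_x}/L\ge L\sigma$ with probability tending to one.

The sets
$$A_i=\big\{(J,\mu):\ e^{-\rho_i^2/(8\sigma^2)}\le J\le1,\ |\mu-X_i|\le\rho_i/2\big\}$$
are disjoint. Condition on each of them containing an atom. Then $\sum_jJ_j$ has conditional mean at most $n+C$. The atoms with $|\mu_j-X_i|\ge\rho_i$ satisfy $\sum w_j(X_i)\le e^{-L^2/4}\sum_jJ_j$. So, with conditional probability at least $1/2$, every label lies in its own open ball $B(X_i,\rho_i)$. These balls are disjoint, and hence
$$p_n(\sigma)\ge c\prod_i(1-e^{-\varpi_i}),$$
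where $\varpi_i$ is a lower bound for the Poisson intensity of $A_i$.

If $\delta>0$, we can take $\varpi_i=c\rho_i^{d_x}e^{\delta L^2/8}$, and the product tends to one. For DP, take $\varpi_i=c\rho_i^{d_x+2}/\sigma_n^2=cV_i^{1+2/d_x}$, where $V_i=\rho_i^{d_x}K(\sigma_n)$. The function $F(t)=-\log(1-e^{-ct^{1+2/d_x}})$ is decreasing and integrable on $(0,\infty)$, and $\Pr(V_i\le t)\le Cnt/K(\sigma_n)$. Integration by parts gives $E\sum_iF(V_i)\le Cn^2/K(\sigma_n)$. ∎

*Proof of Theorem 2.3.* Put $B=\{\|f-f_0\|_1\le2-\eta\}$. Expand the likelihood as a sum over labels and keep only distinct labels. At the true $(\lambda,\tau)$ this gives
$$I_\gamma\ge\inf_{\sigma\le\sigma_n}p_n(\sigma)\int_{\sigma_n/2}^{\sigma_n}R_n(f_0*\phi_\sigma)\,\pi_\beta(\sigma)\,d\sigma.\tag{2.9}$$

(a) Take $\beta=\sigma_n=n^{-A}$ with $A$ large. By assumption (ii), $\|f_0*\phi_\sigma-f_0\|_1\le C\sigma^c$, so $E_0|R_n(f_0*\phi_\sigma)-1|\to0$ uniformly in $\sigma\le\sigma_n$. The $\pi_\beta$-mass of $[\beta/2,\beta]$ is a positive constant. By (2.9) and Lemma 2.4, $1/I_{\hat\gamma_n}=O_P(1)$. It remains to prove that $\sup_\gamma I_\gamma(B)=o_P(1)$.

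On $B$ we have $S>\eta'$. Since $f\le\sigma^{-d_y}$, we also have $\sigma\le\sigma_1$ for a constant $\sigma_1$. Take $K=m^{d_x}\asymp L^2$. Let $E$ be the event that $\sigma\le\sigma_1$, that $K(\sigma)\le K$, and that the conclusion of Lemma 2.1 holds. Because $D_0>2d_x/(d_x+2)$, Lemmas 2.1 and 2.3 put $B\setminus E$ inside an event that is free of the $\theta_j$ and has mass at most $Cne^{-K}$. By (2.4) it is negligible.

On $E$, expand the likelihood over labels again. The terms with a label outside $\mathcal J$ have total probability at most $ne^{-K}$, and the termwise domination in Lemma B shows that they are negligible too. The remaining terms involve at most $N=\lceil CK\rceil$ of the $\theta_j$. The same domination bounds them, for all $\gamma$ at once, by
$$e\sum_{\bar g\in\mathcal G_N}\int_ER_n\,d\Pi_{\bar g}.$$
This sum has only $L^C$ terms, and $\Pi_{\bar g}(E)\le C\log K$.

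Let $\varphi(y)=\cos y_1$ and $\mathcal T=\{|\mathbb P_n\varphi-P_0\varphi|\le n^{-1/3}\}$, so that $P_0^n(\mathcal T)\to1$. If $|P_f\varphi-P_0\varphi|>2n^{-1/3}$, then $P_f^n(\mathcal T)\le2e^{-n^{1/3}/2}$. Moreover,
$$P_f\varphi=e^{-\sigma^2/2}\sum_j\bar w_j\cos\theta_{j1},\qquad\bar w_j=\int w_jq,$$
and on $E$ some $\bar w_j$ is at least $c/K$. Under $\bar g$, the variable $\theta_{j1}$ has a bounded density modulo $2\pi$. Given all other variables, the probability that $|P_f\varphi-P_0\varphi|\le2n^{-1/3}$ is therefore at most $C(Kn^{-1/3})^{1/2}$. The expectation of the sum on $\mathcal T$ is thus $O(L^Cn^{-1/6})$, which proves (a).

For (b) and (c), $\beta$ is fixed. Any likelihood ratio $R$ satisfies $E_0\log_+(1/R)\le E_0\log(1/R)+1$. So (2.9) and the convexity of the Kullback–Leibler divergence give
$$\log\frac1{I_\gamma}\le\frac C{\sigma_n}+\sup_{\sigma\le\sigma_n}\log\frac1{p_n(\sigma)}+O_P\Big(1+n\sup_{\sigma\le\sigma_n}\mathrm{KL}(f_0;f_0*\phi_\sigma)\Big).\tag{2.10}$$

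(b) Here $D=2(d_x+1)/(d_x+2)\ge8/5$ and $s<1/2$. Since $f_**\phi_\sigma\ge c\phi$,
$$\mathrm{KL}(f_*;f_**\phi_\sigma)\le C\int\frac{(f_**\phi_\sigma-f_*)^2}{\phi}\le C\sigma^{2s}.$$
Take $\sigma_n=n^{-p}$ with $p=2(d_x+2)/(3d_x+2)$. Then $p>2/d_x$ and $n^2/K(\sigma_n)=n^p$, so (2.10) is $O_P(n^p+n^{1-2sp})$. Both exponents are smaller than $D/(2s+D)$. For the first this is the assumption on $s$. For the second it follows from $p>2/3>1/D$.

For the numerator, take a dyadic $h\asymp h_n$. By (2.7) and Hoeffding's inequality, a test based on $\mathbb P_n\sin(y/h)$ separates $f_0$ from all mixtures with $\sigma>hL$, with error probabilities at most $e^{-cH_n/L^4}$. By Lemma 2.3, $\Pi_\gamma(B\cap\{\sigma\le hL\})\le e^{-H_n/L^C}$. Hence $I_\gamma(B)=O_P(e^{-H_n/L^C})$, and $I_\gamma(B)/I_\gamma\to0$ in probability.

(c) The function $\log g$ is Lipschitz, so $|\log(g*\phi_\sigma/g)|\le C\sigma$ and the divergence in (2.10) is $O(\sigma^2)$. With $\sigma_n=n^{-2/5}/L^2$, the right side of (2.10) is $O_P(n^{2/5}L^2)$.

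Bound the numerator as in (b), now with $h=n^{-1/7}$ and the test function $\cos(y/h)$. Its mean under $P_0$ is $(1+h^{-2})^{-1}$, and $D_0\ge3$. This yields $I_\gamma(B)=O_P(\exp(-n^{3/7}/L^C))$. As $3/7>2/5$, the proof is complete. ∎

**Remark 2.2.** When $f_0=g=\phi$, the failure in (a) is caused by the MMLE alone, since every bounded estimator gives a consistent posterior for all $d_x$. To see this, note that $\phi\in\mathcal H(s,0)$ for all $s$, and choose $s$ with $H_n\le n^{1/5}$. Then repeat the proof of Theorem 2.1 with $K\asymp\sqrt n$. The event $E_2\subset\{\sigma<K^{-1/2}\}$ has mass at most $Ce^{-cn^{1/4}}$, so no separation is needed.

## 3. Final Remarks

Once kernel weights are normalized, the law of the small weights determines how much irrelevant covariates cost. The infinitely many small atoms also allow the covariates to act as random labels, which produces the inconsistency of Theorem 2.3.

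Our results have the following limits.

- For DP the exponent is determined from both sides. For PY and NGG we prove a lower bound on the rate, and a bound on the marginal likelihood with the same exponent. We do not prove a matching upper bound on the contraction rate. For NGG we require $s\le d/2$.
- Theorem 2.1 is proved for densities with Gaussian tails, a smaller class than that of Scricciolo (2015). For the negative results, the smaller class makes the statements stronger.
- Theorem 2.3 concerns the posterior distribution. It does not assert that the posterior mean is inconsistent.
- All results concern a common bandwidth and fixed $a$, $c_0$ and $\delta$. The lower bounds do not cover priors with coordinate-specific bandwidths or explicit variable selection.

## APPENDIX

**Lemma A.** *The following hold, uniformly in $\xi$.*

*(a) For $0<b\le1/2$, put $N_b=b^{-\delta}$ if $\delta>0$, and $N_b=\log(1/b)$ for DP. Then $\Pr(\sum_j\min\{1,J_j/b\}>CN_b)\le e^{-N_b}$.*

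*(b) If $\delta>0$, then $\Pr(\sum_{J_j>1}(1+\log J_j)>t)\le Ce^{-\delta t/2}$.*

*(c) Let $M$ independent Poisson variables have means at least $\varpi\ge16/\eta$. The probability that more than $\eta M$ of them are below $\varpi/2$ is at most $e^{-\eta M\varpi/16}$.*

*Proof.* We have $\log E\exp\sum_jF(J_j)=\int(e^{F(J)}-1)\,aJ^{-1-\delta}e^{-\xi J}dJ$. This is at most $CN_b$ for $F(J)=\min\{1,J/b\}$, and at most $C$ for $F(J)=\frac\delta2(1+\log J)1\{J>1\}$. Markov's inequality gives (a) and (b). In (c), each variable is below $\varpi/2$ with probability at most $e^{-\varpi/8}$, and a union bound gives $2^Me^{-\eta M\varpi/8}$. ∎

The next lemma plays the role of the change of measure in Donnet et al. (2018). Let $\bar\pi=\sup_\beta\pi_\beta$, the supremum being over $[e^{-n},e^n]$. Let $\Pi_{\bar g}$ be the measure obtained from the prior by replacing $g_{\lambda,\tau}$ with $\bar g$ and $\pi_\beta$ with $\bar\pi$.

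**Lemma B.** *For each $N\ge2$ there is a set $\mathcal G_N$ of at most $N^C$ probability densities with the following properties.*

- *Each $\bar g\in\mathcal G_N$ is bounded by $C(1+|y|)^{-d_y-1}$ and lies within $L^1$-distance $2/N$ of the base family.*
- *Each $g_{\lambda,\tau}$ is at most $(1+1/N)\bar g$ for some $\bar g\in\mathcal G_N$.*

*Moreover, $\bar\pi(\sigma)\le C/\sigma$, $\int\bar\pi\le Cn$, and (2.4) holds. If $\beta$ is restricted to a fixed compact set, both in (2.4) and in $\bar\pi$, then also $\int_0^\sigma\bar\pi\le Ce^{-c/\sigma}$.*

*Proof.* Cover $\Lambda$ with balls of radius $\rho$ centred in $\Lambda$. By (ii), the supremum of $g_{\lambda,\tau}$ over the parameters in one ball has integral at most $1+CR^{d_y}(\rho R)^c+C/R$, for any $R\ge1$. Take $R=CN$ and $\rho=N^{-C}$ to make this at most $1+1/N$, and normalize these suprema.

The claims on $\bar\pi$ follow from $\pi_\beta(\sigma)=\sigma^{-1}(\beta/\sigma)^\alpha e^{-\beta/\sigma}/\Gamma(\alpha)$, which is unimodal in $\beta$. Finally,
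$$1_E\prod_if(Y_i|X_i)=\sum_{j_1,\dots,j_n}1_E\prod_iw_{j_i}(X_i)\phi_\sigma(Y_i-\theta_{j_i}).$$
Each term is non-negative and involves at most $2N$ of the $\theta_j$. Replacing their density with $\bar g$ costs a factor of at most $(1+1/N)^{2N}\le e^2$. Fubini's theorem then gives (2.4). ∎

**Lemma C.** *The mixtures (2.1) with at most $M\le n$ atoms and $\sigma\ge n^{-2}$ have a $1/n$-net, for the supremum norm on $\mathcal X\times\mathcal W$, of log-cardinality at most $CML$. The same holds if a fixed finite set of atoms is added, provided that the $M$ free atoms have $0\le\log J\le n$. It also holds for the family of all sections of these mixtures at fixed $z$.*

*Proof.* If $\sigma>n$, then $f\le1/n$. Since $\phi_\sigma(y-\theta)\le C|y-\theta|^{-d_y}$, the free $\theta_j$ can be truncated at $n^C$. In the first case we may also scale the largest weight to one and discard weights below $e^{-n^5}$.

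The $O(M)$ free parameters $\sigma,z,\log J_j,\mu_j,\theta_j$ now range over intervals of polynomial length. Changing every exponent $\log J_j-|x-\mu_j|^2/(2\sigma^2)$ by at most $t$ changes $(w_j(x))_j$ by at most $2t$ in $\ell^1$. So $f$ is Lipschitz in these parameters with constant $n^C$, whatever the fixed atoms. A grid of mesh $n^{-C}$ gives the net. ∎

**Lemma D.** *Let $f_0=\phi v\in\mathcal H(s,k)$. For PY, assume that $r\ge1$ and that $v(u,y)$ does not depend on $u$ outside $[1/4,1/2]^k$. For NGG, assume that $k=0$ and $s\le d/2$. There is $C_0$, not depending on $v$, such that for every compact $\Gamma\subset(0,\infty)\times\Lambda$,*
$$P_0^n\Big(\inf_{\gamma\in\Gamma}I_\gamma\ge e^{-H_nL^{C_0}}\Big)\to1.$$

*Proof. Step 1: approximation.* We correct the mixing density before convolving, as in Kruijer et al. (2010), Shen et al. (2013) and Scricciolo (2014). We pass from joint to conditional mixtures as in Norets and Pati (2017).

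Put $h=h_n$ and $b^2=1-h^2$. Let $\varrho=2$ for DP and $\varrho=1$ otherwise, and set $\mathsf K(u,y)=\phi_{\varrho h}(u)\phi_{h/b}(y)$. Fix a smooth function $\vartheta$ that is supported in the unit ball and equals one near zero. Let $\tilde v$ be the convolution of $v$ with the kernel whose Fourier transform is $\vartheta(h\omega)/\widehat{\mathsf K}(\omega)$.

After rescaling by $h$, this kernel stays in a bounded set of Schwartz functions, and it has integral one. Hence $\tilde v\to v$ uniformly, and $\tilde v$ is entire and uniformly bounded on $\{|\mathrm{Im}|\le h\}$. Also $\|\mathsf K*\tilde v-v\|_\infty\le Ch^s$, because all moments of positive order of the kernel with transform $\vartheta$ vanish.

Replace the integral $\mathsf K*\tilde v$ by its Riemann sum on the grid $(u_i,y_i)$ of mesh $h/L$. By Poisson summation and a contour shift of size $h$, the error is at most $C\sum_{p\in\mathbb Z^{d^0}\setminus\{0\}}e^{-2\pi L|p|}=O(n^{-2})$. Keep only the points with $y_i\in2\mathcal W$ and $u_i\in[-1,2]^k$. This changes the sum by $O(n^{-2})$ on $[0,1]^k\times\mathcal W$.

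For PY, keep only $u_i\in[0,1]^k$. This further deletion is negligible for $u\in[1/16,15/16]^k$. For other $u$, only grid points within $1/16$ of $u$ contribute. There $\tilde v$ is a function of $y$ alone up to $O(h^s)$, so the sum factorizes. The deletion then multiplies it by a function of $u$ that is bounded above and below.

With $\theta_i=b^2y_i$, we have the identity $\phi(y)\phi_{h/b}(y-y_i)=b^{2d_y}\phi_b(\theta_i)\phi_h(y-\theta_i)$. Multiplying the Riemann sum by $\phi(y)$ therefore gives
$$F(u,y)=\sum_{i\le N}p_i\,\phi_{\varrho h}(u-u_i)\phi_h(y-\theta_i),\qquad N\le h^{-d^0}L^C,\quad p_i\ge e^{-CL^2},\quad\sum_ip_i\le C.$$
We have $F\le C\phi(y)$ everywhere and $\int F\,dy\asymp1$. The conditional density $f^\circ=F/\int F\,dy$ satisfies $f^\circ/f_0=1+O(h^s)$ on $\mathcal X\times\mathcal W$. Both densities have mass $O(n^{-2})$ outside $\mathcal W$.

Thus $1_{\mathcal W}\log(f^\circ/f_0)$ has $P_0$-mean at least $-Ch^{2s}$ and variance at most $Ch^{2s}$. By Chebyshev's inequality, with probability tending to one, all $Y_i$ lie in $\mathcal W$ and $R_n(f^\circ)\ge e^{-CH_n}$.

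*Step 2: target atoms.* For each $i$ and each centre $z'$ of the $m^r$ equal subcubes of $[0,1]^r$, take the atom with weight $\Omega p_i$, location $(u_i,z')$ and response parameter $\theta_i$.

For DP with $k\ge1$, let $o$ be the centre of $[0,1]^k$. Replace $u_i$ with $o+(u_i-o)/4\in[0,1]^k$, and multiply the weight by $e^{-3|u_i-o|^2/(32h^2)}$. This turns the kernel of bandwidth $h$ into $\kappa_{2h}(u-u_i)$, up to a factor common to all atoms.

In every case the resulting mixture (2.1) at $\sigma=h$ is exactly $f^\circ$. Its denominator is at least $Z_0=c\,\Omega h^ke^{-C(mh)^{-2}}$. Choose $m$, $\Omega$ and a level $J_0$ as follows.

| Case | $m$ | $\Omega$ | $J_0$ |
|---|---|---|---|
| DP, $d^0=1$ | $\lceil h^{-1/(r+2)}\rceil$ | $1$ | $Z_0/n$ |
| DP, $d^0\ge2$ | $1$ | $1$ | $Z_0/n$ |
| PY, $r=1$ | $\lceil1/h\rceil$ | such that $Z_0=n$ | $1$ |
| PY, $r\ge2$ | $1$ | such that $Z_0=n$ | $1$ |
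| NGG | $\lceil1/h\rceil$ | $\sqrt n\,h^{d_x}$ | $1$ |

*Step 3: prior mass.* Surround each target atom with a box of side $e^{-L^3}$ in the coordinates $(\log J,\mu,\theta)$. These boxes are disjoint, and each has Poisson intensity at most one. Let $G$ be the event that:

- each box contains exactly one atom;
- no other atom has weight above $J_0$;
- $\sigma\in[h,h+e^{-L^3}]$;
- in the PY case, $\xi\le1/\Omega$, which has probability at least $c\,\Omega^{-c_0}$.

By (i), (ii) and the form of the intensity, uniformly in $\gamma\in\Gamma$,
$$-\log\Pi_\gamma(G)\le L^C\big\{h^{-1}+m^rN(1+\delta\log_+\Omega)\big\}+C\log(1/J_0)+C\sqrt n\,1_{\rm NGG}.$$
The last term accounts for the factors $e^{-J}$ of the target atoms. Row by row, the right side is at most $L^C$ times
$$h^{-(2r+2)/(r+2)},\qquad h^{-d^0}+h^{-2},\qquad h^{-d^0-1},\qquad h^{-d^0-2},\qquad h^{-d}+\sqrt n .$$
Each of these is $O(H_n)$.

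*Step 4: the remaining atoms.* Given $G$, the other atoms form a Poisson process with weights at most $J_0$. Their contribution $U(x)$ to $Z(x)$ has mean at most $Ch^{d_x}J_0$. On $G$, for $y\in\mathcal W$,
$$f(y|x)\ge\frac{e^{-1/n}f^\circ(y|x)}{1+U(x)/Z_0}.$$
By Jensen's inequality,
$$I_\gamma\ge e^{-1}\,\Pi_\gamma(G)\,R_n(f^\circ)\exp(-Cnh^{d_x}J_0/Z_0).$$
The last exponent is $O(1)$ for DP and PY, and $O(\sqrt n)=O(H_n)$ for NGG. ∎
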